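# On the Minimum Variance of Unbiased Rank-One Recurrent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooijmans and Martens (2019) computed the variance of the total gradient estimate of UORO and minimized its leading term $V(Q)=\sum_{q,r}(\alpha_r^2/\alpha_q^2)\,C_{qr}$ over a noise-shaping matrix and over temporal coefficients, each with the other held fixed. We show that when UORO's temporal projection is replaced by a sampling step, at no extra cost, this term becomes $\sum_{q,r}\sqrt{C_{qr}C_{rq}}$. The new value never exceeds the best $V(Q)$, and it can be smaller by a factor of order $T/\log T$ on sequences of length $T$. We find the jointly optimal noise-shaping matrices, with no restriction on their form. We also prove lower bounds for all stepwise unbiased rank-one approximations of RTRL, and give conditions under which our estimator meets them exactly or nearly.

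**Keywords:** recurrent neural networks, online credit assignment, variance reduction

## 1 Introduction

A learner that acts over time must work out which of its earlier computations were responsible for a present error. In a recurrent network, derivatives answer this question. Backpropagation Through Time (BPTT) obtains them by storing the past. Real-Time Recurrent Learning (RTRL; Williams and Zipser, 1989) obtains them online, but carries a Jacobian too large for most models.

Unbiased Online Recurrent Optimization (UORO; Ollivier et al., 2015; Tallec and Ollivier, 2018) replaces this Jacobian by a random matrix of rank one, and its usefulness depends on its variance. Cooijmans and Martens (2019), henceforth CM, studied the variance of the gradient estimate accumulated over a whole sequence. They shaped the noise by matrices $Q_t=\alpha_tQ_0$, found the best $Q_0$ given $\alpha$, and reduced the choice of $\alpha$ given $Q_0$ to a numerical matrix equilibration problem. They left open the joint optimum and a practical online rule. Their analysis also excludes coefficients that depend on the noise.

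In this paper we go below their optimum by changing the way old and new contributions are combined. For the resulting estimator we obtain a variance formula that allows noise-dependent coefficients, the joint optimum, and an online rule with guarantees.

## 2 Outline of the Paper

Section 3 fixes the setting and Section 4 reviews related work. Section 5 derives the estimator, and Section 6 computes its variance exactly.

Section 7 contains our main result. We optimize the temporal coefficients in closed form (Section 7.1), and then jointly with the matrices $Q_t$ (Section 7.2). Section 7.3 gives a rule that needs no future information. Section 7.4 shows that even this rule can beat optimally tuned UORO, and its later refinements, by an unbounded factor. Section 8 compares our estimator with all stepwise unbiased estimators of rank one. The longer proofs are in the appendices.

## 3 Unbiased Forward Differentiation in Recurrent Networks

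Let $h_t=f(h_{t-1},x_t;\theta_t)\in\mathbb R^H$ for $1\le t\le T$, where each $\theta_t$ is a copy of a fixed parameter $\theta$. Suppose $\theta_t$ acts on $h_t$ through an intermediate vector $z_t$. Write

$$A_t=\frac{\partial h_t}{\partial h_{t-1}},\qquad D_t=\frac{\partial h_t}{\partial z_t},\qquad J_t=\frac{\partial z_t}{\partial\theta_t}\neq0,\qquad F_t=D_tJ_t .$$

For $r\le t$ put $\Phi_{tr}=A_t\cdots A_{r+1}$, with $\Phi_{tt}=I$, and $F_{tr}=\Phi_{tr}F_r$. RTRL maintains $G_t=A_tG_{t-1}+F_t=\sum_{r\le t}F_{tr}$. With $\ell_t^\top=\partial L_t/\partial h_t$, the gradient of $L=\sum_tL_t$ is $\sum_t\ell_t^\top G_t$. The adjoint computed by BPTT is $\lambda_t^\top=\sum_{s\ge t}\ell_s^\top\Phi_{st}$.

**Definition.** A square-integrable process $\tilde G_t$ with $\tilde G_0=0$, adapted to a filtration $(\mathcal F_t)$, is *stepwise unbiased* if the errors $E_t=\tilde G_t-A_t\tilde G_{t-1}-F_t$ satisfy $\mathbb E[E_t\mid\mathcal F_{t-1}]=0$. Its *total variance* is

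$$\operatorname{Var}=\mathbb E\Big\|\sum_t\ell_t^\top(\tilde G_t-G_t)\Big\|^2 .$$

The Jacobians are fixed throughout. The $\ell_t$ may be fixed, as in CM. They may also be square-integrable random vectors independent of $\mathcal F_T$, which models targets that the Jacobian estimator does not see. In both cases we set

$$\Lambda_t=\mathbb E[\lambda_t\lambda_t^\top],\qquad\langle X,Y\rangle_t=\operatorname{tr}(X^\top\Lambda_tY),\qquad\|X\|_t^2=\langle X,X\rangle_t .$$

We call the losses *uncorrelated* if $\mathbb E[\ell_s\ell_t^\top]=0$ for $s\ne t$. A single loss at time $T$ is a special case.

CM's generalized UORO takes $\tilde G_t=\tilde h_t\tilde w_t^\top$, starting from zero, with

$$\tilde h_t=A_t\tilde h_{t-1}+D_tQ_tu_t,\qquad\tilde w_t^\top=\tilde w_{t-1}^\top+u_t^\top Q_t^{-1}J_t .\tag{1}$$

The $u_t$ are independent standard Gaussian vectors and the $Q_t$ are fixed invertible matrices. CM's optimal $Q_0$ comes from the following result, which we also use.

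**Product-of-traces theorem** (CM, Appendix E). *For positive definite (PD) matrices $X,Y$, a PD matrix $S$ minimizes $\operatorname{tr}(XS)\operatorname{tr}(YS^{-1})$ if and only if $XS=\gamma S^{-1}Y$ for some $\gamma>0$.*

## 4 Other Approaches to Variance Reduction

KF-RTRL (Mujika et al., 2018; see also CM, Section 8) removes UORO's spatial noise at $O(H^3)$ cost per step, and still merges contributions with random signs. The Optimal Kronecker-Sum method (OK; Benzing et al., 2019) makes each merge a minimum-variance unbiased low-rank approximation, a problem also treated by Barnes et al. (2025). That guarantee concerns one step, and Section 7.4 shows that it does not extend to the total variance. All these methods are stepwise unbiased. Massé and Ollivier (2020) study convergence in terms of the errors $E_t$, and Marschall et al. (2020) give a survey. Li et al. (2023) reduce the variance of parameter-space perturbations by reusing noise over time.

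Our merging step is borrowed from sampling theory. Two weighted items play a fair game, and the winner takes both weights. This step underlies weighted reservoir sampling (Chao, 1982) and the pivotal method (Deville and Tillé, 1998). It also defines the compulsive gambler process, for which Aldous et al. (2015) derive second moments as sums over pairs of players. Theorem 3 is an identity of the same kind, for items whose values and scores evolve through the network. Sampling paths of a computation graph to obtain unbiased gradients appears in Oktay et al. (2021).

## 5 Sampled Recursions

### 5.1 Derivation

CM (Section 6.1) observe that past contributions should ideally be rescaled individually, and that this is impossible once they have been added together. We therefore never add them. On each sample path the estimator holds a single past contribution.

Let $X_1,\dots,X_T$ be independent square-integrable *candidates* with $\mathbb EX_t=F_t$, and put $X_{tr}=\Phi_{tr}X_r$. The main example is UORO's spatial projection

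$$X_t=D_tQ_tu_tu_t^\top Q_t^{-1}J_t .\tag{2}$$

For $r\le t$ choose a *score* $\omega_{tr}\ge0$, which may depend on $X_1,\dots,X_t$. A score may vanish only if $X_{tr}=0$, and it must then remain zero for later $t$.

The estimator is $\tilde G_t=\xi_tX_{tR_t}$, with an index $R_t$ and a weight $\xi_t$. It starts from $R_1=\xi_1=1$. At step $t\ge2$, let $m=\xi_{t-1}\omega_{tR_{t-1}}$ and $m'=\omega_{tt}$, and use fresh randomness to set

$$(R_t,\xi_t)=\begin{cases}\big(R_{t-1},\ \xi_{t-1}\frac{m+m'}{m}\big)&\text{with probability }\frac{m}{m+m'},\\[4pt]\big(t,\ \frac{m+m'}{m'}\big)&\text{with probability }\frac{m'}{m+m'}.\end{cases}\tag{3}$$

If $m=m'=0$, take $(R_t,\xi_t)=(t,1)$. In every case the mean of $\tilde G_t$, given the past and $X_t$, is $A_t\tilde G_{t-1}+X_t$.

### 5.2 Cost

With candidates (2), $\tilde G_t$ has rank at most one, and (3) needs the same Jacobian-vector products as UORO. Suppose $z_t$ is a vector of $O(H)$ preactivations with inputs $a_t$ of length $O(H)$, so that $J_t=I\otimes a_t^\top$. The right factor of $\tilde G_t$ is then a Kronecker product of two vectors. The carried state takes $O(H)$ memory, compared with $O(H^2)$ for UORO. This matches the heuristic triple-product scheme of Benzing et al. (2019).

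## 6 Variance Analysis

We extend any triangular array $(x_{tr})_{r\le t}$ of numbers or matrices by setting $x_{qr}=x_{rr}$ for $q<r$. For an array of numbers, define

$$W(x)=\sum_{q,r}x_{qr}x_{rq}=\sum_tx_{tt}^2+2\sum_{r<t}x_{tr}x_{tt}.$$

We also need a quantity that does not depend on the estimator:

$$\Gamma=\sum_t\|F_{tt}\|_t^2+2\sum_{r<t}\langle F_{tr},F_{tt}\rangle_t .$$

### 6.1 An Expression for the Accumulated Error

**Lemma 1.** *Every stepwise unbiased estimator has $\operatorname{Var}=\sum_t\mathbb E\|E_t\|_t^2$.*

*Proof.* Since $\tilde G_t-G_t=\sum_{r\le t}\Phi_{tr}E_r$, the total error is $\sum_r\lambda_r^\top E_r$. Given the losses, these summands are martingale differences, and hence orthogonal. ∎

### 6.2 Rescaling Couples the Cross-Terms

Define

$$p_r=\|Q_r^{-1}J_r\|_F^2,\qquad k_{tr}=\|\Phi_{tr}D_rQ_r\|_t\,\|Q_r^{-1}J_r\|_F .$$

The array $k$ is unchanged when the $Q_r$ are multiplied by scalars, and $k_{tr}\ge\|F_{tr}\|_t$.

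**Proposition 2** (after CM). *The estimator (1) has $\operatorname{Var}=V(Q)+\Gamma$, where*

$$V(Q)=\sum_{q,r}\frac{p_q}{p_r}k_{qr}^2=W(k)+\sum_{r<t}\Big(\sqrt{\tfrac{p_t}{p_r}}\,k_{tr}-\sqrt{\tfrac{p_r}{p_t}}\,k_{tt}\Big)^2 .\tag{4}$$

*For uncorrelated losses, $\Gamma=\mathbb E\|\nabla_\theta L\|^2\ge0$.*

For fixed losses, $V(Q)$ is exactly CM's objective. When $Q_r=\alpha_rQ_0$ it equals $\sum_{q,r}(\alpha_r^2/\alpha_q^2)C_{qr}$ for their matrix $C$, and

$$W(k)=\sum_{q,r}\sqrt{C_{qr}C_{rq}} .$$

CM give the term that is independent of $Q$ as $\|\nabla_\theta L\|^2$ for all losses. Appendix A proves the proposition and explains this correction, which does not affect their optimization.

Equation (4) shows the limitation of rescaling. It has one square for each pair of times, and only $T-1$ free ratios of the $p_r$ with which to make these squares small.

### 6.3 Computing the Variance of the Sampled Estimate

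**Theorem 3.** *For any candidates and scores, the estimator (3) has*

$$\operatorname{Var}=\sum_t\mathbb E\|X_t-F_t\|_t^2+\sum_{r<t}\mathbb E\bigg[\omega_{tr}\omega_{tt}\Big\|\frac{X_{tr}}{\omega_{tr}}-\frac{X_{tt}}{\omega_{tt}}\Big\|_t^2\bigg],\tag{5}$$

*where a term with a vanishing score is read as zero.*

*Proof.* Given the candidates and the losses, the total gradient estimate has mean $\sum_t\lambda_t^\top X_t$. By independence, the mean squared error of this conditional mean is the first sum in (5).

Now condition on all candidates. The estimator is then stepwise unbiased with $X_t$ in place of $F_t$, so Lemma 1 applies. Write $O=A_t\tilde G_{t-1}$. If $mm'=0$, step $t$ is deterministic. Otherwise it chooses between $(m+m')O/m$ and $(m+m')X_t/m'$, and its variance in $\|\cdot\|_t$ is $mm'\|O/m-X_t/m'\|_t^2$. Setting $\xi_{sr}=\xi_s\mathbb 1[R_s=r]$, this equals

$$\sum_{r<t}\xi_{t-1,r}\;\omega_{tr}\omega_{tt}\Big\|\frac{X_{tr}}{\omega_{tr}}-\frac{X_{tt}}{\omega_{tt}}\Big\|_t^2 .$$

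If $\omega_{tr}>0$, then $\omega_{sr}>0$ for all $r\le s\le t$. By (3), $\xi_{rr}$ then has mean $1$, and for $r<s<t$ the mean of $\xi_{sr}$ given the past is $\xi_{s-1,r}$. Hence $\mathbb E\,\xi_{t-1,r}=1$. Summing over $t$ and averaging over the candidates gives the second sum. ∎

The variance added at each step is *linear* in the accumulated weight, and that weight has mean one whatever the earlier scores were. Consequently a choice made at one step has no effect on the expected cost of any later step.

## 7 Variance Reduction

### 7.1 Optimizing the Scores

In (5), each pair of times has its own free ratio $\omega_{tr}/\omega_{tt}$, so all pairs can be optimized at once.

We call the noise in (2) *flat* if $u_r$ has independent uniform $\pm1$ coordinates in an orthonormal eigenbasis of $Q_r^{-1}J_rJ_r^\top Q_r^{-\top}$. Then $\|u_r^\top Q_r^{-1}J_r\|^2=p_r$ always, so $\mathbb E\|X_{tr}\|_t^2=k_{tr}^2$. In CM's setting, where $J_r=I\otimes a_r^\top$ and $Q_r=\alpha_rQ_0$, one basis serves for all $r$.

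If a score prescribed in the next theorem vanishes, we add $\varepsilon>0$ to all scores and read the conclusion as a limit as $\varepsilon\to0$.

**Theorem 4.** *Let $\mu_{tr}=\mathbb E\|X_{tr}\|_t$.*

*(a) For any candidates, the scores $\omega_{tr}=\|X_{tr}\|_t$ minimize the total variance of (3), giving*

$$\operatorname{Var}=\sum_t\mathbb E\|X_t\|_t^2+2\sum_{r<t}\mu_{tr}\mu_{tt}-\Gamma .\tag{6}$$

*(b) For any invertible $Q_1,\dots,Q_T$, flat noise and the scores $\omega_{tr}=k_{tr}$ give*

$$\operatorname{Var}=W(k)-\Gamma,\qquad\text{where}\quad W(k)\le\inf_{\alpha>0}V(\alpha_1Q_1,\dots,\alpha_TQ_T).$$

*(c) Suppose the losses are fixed and $\|Q_t^{-1}J_t\|_F^2\ge8\|Q_t^{-1}J_t\|_{\rm op}^2$ for all $t$. With Gaussian noise in (2), the variance (6) is at most $W(k)+\Gamma$.*

*Proof.* Put $x=\|X_{tr}\|_t$, $y=\|X_{tt}\|_t$ and $\rho=\omega_{tt}/\omega_{tr}$. The expression inside the pair term of (5) is

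$$\rho x^2+\rho^{-1}y^2-2\langle X_{tr},X_{tt}\rangle_t\ \ge\ 2xy-2\langle X_{tr},X_{tt}\rangle_t .\tag{7}$$

If a score vanishes, the term and its lower bound are both zero. Equality holds at $\rho=y/x$. The choice $\rho=(y+\varepsilon)/(x+\varepsilon)$ exceeds the bound by at most $\varepsilon(x+y)$. Taking expectations and using the independence of $X_r$ and $X_t$ proves (a).

For (b), the left side of (7) has expectation $\rho k_{tr}^2+\rho^{-1}k_{tt}^2-2\langle F_{tr},F_{tt}\rangle_t$, with $\rho=k_{tt}/k_{tr}$. Also $\mathbb E\|X_t-F_t\|_t^2=k_{tt}^2-\|F_t\|_t^2$. Summing gives $W(k)-\Gamma$. The inequality follows from (4), because $k$ does not depend on $\alpha$.

Part (c) is a Gaussian moment calculation, given in Appendix A. ∎

Thus sampling removes every square in (4), on every instance. Its full variance is at most that of (1), for every choice of $\alpha$, whenever $\Gamma\ge0$. By (c), the same holds for arbitrary fixed losses when the matrices $Q_t^{-1}J_t$ have stable rank at least 8. We do not claim a comparison of full variances outside these two cases.

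### 7.2 Optimizing $Q$ Jointly with the Scores

By the proof of Theorem 4(b), joint optimization over $Q$ and deterministic scores amounts to minimizing $W(k)$ over $Q$. Like CM, we assume $J_rJ_r^\top=\|a_r\|^2I$. This holds for preactivations. It can also be arranged for any $F_r$ by factoring it through a singular value decomposition.

Partition the time steps into groups $\mathcal T_i$, and require $Q_rQ_r^\top\propto S_i$ for $r\in\mathcal T_i$. A single group gives CM's form $\alpha_rQ_0$, and singleton groups impose no restriction. With $M_{tr}=\|a_r\|^2D_r^\top\Phi_{tr}^\top\Lambda_t\Phi_{tr}D_r$, we have

$$k_{qr}^2=\operatorname{tr}(M_{qr}S_i)\operatorname{tr}(S_i^{-1})\qquad(r\in\mathcal T_i).$$

Write $\mathcal W(S)$ for the resulting value of $W(k)$, and define

$$B_i(S)=\sum_{r\in\mathcal T_i}\ \sum_{q:\,M_{qr}\ne0}\frac{k_{rq}}{k_{qr}}\,M_{qr}.$$

Whether $B_i(S)$ is invertible does not depend on $S$. We assume that it is, as CM do for their matrix $B$. We measure distances in Hilbert's projective metric,

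$$\delta(S,S')=\max_i\log\frac{\lambda_{\max}(S_i^{-1}S_i')}{\lambda_{\min}(S_i^{-1}S_i')} .$$

**Theorem 5.** *The equations $S_i=B_i(S)^{-1/2}$ have exactly one PD solution $S^\star$. Up to scaling each $S_i$, it is the only minimizer of $\mathcal W$, and*

$$\min\mathcal W=\sum_i\big(\operatorname{tr}B_i(S^\star)^{1/2}\big)^2 .$$

*From any PD starting point, the iterates $S_i^{(j+1)}=B_i(S^{(j)})^{-1/2}$ never increase $\mathcal W$, and*

$$\log\frac{\mathcal W(S^{(j)})}{\mathcal W(S^\star)}\le\delta(S^{(j)},S^\star)\le\Big(\frac34\Big)^j\delta(S^{(0)},S^\star).$$

*With a single group, $3/4$ can be replaced by $1/2$.*

The proof is in Appendix B. In terms of $Q$, the iteration repeats CM's formula $Q_0=B^{-1/4}$ with a reweighted $B$. Its rate does not depend on the dimension, the sequence length or the conditioning. By (4), its limiting value is at most the joint infimum of $V(Q)$ over the same class of matrices.

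### 7.3 Practical Considerations

Like CM's optimal coefficients, the optimal scores involve future losses. We may instead use any PD guess $\hat\Lambda_t$ and set $\omega_{tr}=\|\hat\Lambda_t^{1/2}X_{tr}\|_F$. We call the choice $\hat\Lambda_t=I$ the *norm rule*. It is fully online, since it uses only $m=\|A_t\tilde G_{t-1}\|_F$ and $m'=\|X_t\|_F$.

**Proposition 6.** *(a) Suppose $c_t\hat\Lambda_t\preceq\Lambda_t\preceq\kappa^2c_t\hat\Lambda_t$ for some scalars $c_t>0$. With flat noise,*

$$\operatorname{Var}\le\tfrac12(\kappa+\kappa^{-1})\,W(k)-\Gamma .$$

*(b) For any losses and candidates, the norm rule gives*

$$\operatorname{Var}\le\sum_t\|\Lambda_t\|_{\rm op}\Big(\mathbb E\|X_t-F_t\|_F^2+4\,\mathbb E\|X_t\|_F\sum_{r<t}\mathbb E\|X_{tr}\|_F\Big).$$

*Proof.* In (7), $\rho x^2+\rho^{-1}y^2=(\zeta+\zeta^{-1})xy$ with $\zeta=\rho x/y$. Under (a), $\zeta\in[\kappa^{-1},\kappa]$ whenever both matrices are nonzero, and $\mathbb E[xy]\le k_{tr}k_{tt}$. For (b), the two normalized matrices in (5) have unit Frobenius norm, so their squared distance in $\|\cdot\|_t$ is at most $4\|\Lambda_t\|_{\rm op}$. ∎

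Part (a) needs $\Lambda_t$ to be nonsingular, so it concerns random losses. It shows that a wrong guess costs a factor that does not grow with $T$.

### 7.4 The Size of the Improvement

Two networks with two hidden units show how large the gain can be. Each has one fast unit and one slow unit.

The *latch* has $\theta\in\mathbb R^T$, $z_t=e_t^\top\theta$, and

$$h_1=(0,\,2z_1),\qquad h_t=(z_t,\,h_{t-1,2})\ \ (t\ge2),\qquad L=\sum_th_{t,1}+h_{T,2}.$$

The *leaky network* has an integer time constant $K\ge2$, $z_t=a_t^\top\theta$ for arbitrary unit vectors $a_t$, and

$$h_t=\big(z_t,\ (1-\tfrac1K)h_{t-1,2}+\tfrac1Kz_t\big),\qquad L_t=h_{t,1}+\tfrac1Kh_{t,2}.$$

**Proposition 7.** *(a) On the latch, the norm rule with $X_t=F_t$ has $\operatorname{Var}=4(T-1)$. The estimator (1) has $\operatorname{Var}\ge(1-o(1))\,T^2/(2\log T)$ for every $Q$. The same lower bound holds with sign noise on $z_t$ and any scalar rescaling that depends on past noise. This includes UORO's greedy rescaling, KF-RTRL, and OK with one summand.*

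*(b) On the leaky network with $T\ge2K$, the norm rule with $X_t=F_t$ has $\operatorname{Var}\le9T$. The estimator (1) has $\operatorname{Var}=\Omega(TK/\log K)$ as $K\to\infty$, uniformly in $Q$.*

The proof is in Appendix C. To preserve the slow contribution, UORO must also keep in $\tilde w_t$ the many fast contributions that have already vanished from $\tilde h_t$. Sampling discards them.

## 8 Limits of Rank-One Estimation

We now compare with every stepwise unbiased estimator of rank at most one. Such an estimator may use any noise distribution, adapt to its own past, and know all Jacobians and all $\Lambda_t$ in advance. Let

$$Y_{tr}=\Lambda_t^{1/2}F_{tr},\qquad n_{tr}=\|Y_{tr}\|_*,\qquad s_{tr}=\|Y_{tr}\|_{\rm op},$$

where $\|\cdot\|_*$ is the nuclear norm. An instance is *additive* if $\|\sum_{r\le t}Y_{tr}\|_*=\sum_{r\le t}n_{tr}$ for all $t$. It has *effective rank at least $d$* if, for all $t$,

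$$n_{tt}\ge d\,s_{tt}\qquad\text{and}\qquad\sum_{r<t}n_{tr}\ge d\sum_{r<t}s_{tr}.$$

**Theorem 8.** *Every stepwise unbiased estimator of rank at most one satisfies:*

*(a) $\operatorname{Var}\ge W(n)-\Gamma$ on every additive instance;*

*(b) $\operatorname{Var}\ge(1-5/d)\,W(n)$ on every instance of effective rank at least $d>5$.*

**Theorem 9.** *Let $\operatorname{Var}^\star$ be the infimum of the variance of (3) over scores and finitely supported candidates of rank at most one.*

*(a) If for each $r$ the matrices $Y_{tr}^\top Y_{tr}$, $t\ge r$, commute, then $\operatorname{Var}^\star\le W(n)-\Gamma$. The condition holds if every $z_r$ is a scalar, or if there is only a terminal loss.*

*(b) If the losses are uncorrelated and $T\ge2$, then $\operatorname{Var}^\star\le\inf_S\mathcal W(S)\le4\sqrt{\lceil\log_2T\rceil}\;W(n)$, with singleton groups.*

The proofs are in Appendices D and E. Since $|\langle Y_{tr},Y_{tt}\rangle_F|\le n_{tr}s_{tt}$, effective rank at least $d$ implies $|\Gamma|\le W(n)/d$. The two theorems therefore bound the ratio of $\operatorname{Var}^\star$ to the best variance in the whole class as follows.

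| Instance | Ratio is at most |
|---|---|
| Additive and commuting | $1$ |
| Effective rank at least $d>5$, commuting | $(d+1)/(d-5)$ |
| Effective rank at least $d>5$, uncorrelated losses | $4\sqrt{\lceil\log_2T\rceil}\cdot d/(d-5)$ |

A fixed loss makes $\Lambda_t$ rank one, so the last two rows concern random losses.

The first row shows that Theorem 4(b) is sharp for *every* nonnegative array $k$. Take $H=T$, $A_t=I$, $D_r=e_r$ and $J_r=e_r^\top$. With independent uniform signs $\sigma_r$, let $\lambda_t=\sum_{r\le t}\sigma_rk_{tr}e_r$ and $\ell_t=\lambda_t-\lambda_{t+1}$, where $\lambda_{T+1}=0$. Then $Y_{tr}=k_{tr}e_re_r^\top$. This instance realizes the array $k$ and is additive with $n=k$, so its optimal variance is exactly $W(k)-\Gamma$.

## 9 Conclusions

Holding one past contribution, in place of a signed sum of them, makes the total variance split over pairs of time steps. CM's equilibration problem is then replaced by a closed form that is never larger and can be far smaller. The noise-shaping matrices can be optimized jointly by a contraction, and under the conditions of Section 8 the result is optimal or nearly so among stepwise unbiased rank-one estimators.

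Like CM's, our analysis holds the parameters fixed during the sequence, and the optimal $Q$ depends on future losses. We have not run training experiments. We do not know whether the factor $\sqrt{\log T}$ in Theorem 9(b) is necessary.

## Appendix A. Supporting Results for Gaussian Noise

**Proof of Proposition 2.** Let $X_t$ be as in (2) and put $g=A_t\tilde h_{t-1}=\sum_{r<t}\Phi_{tr}D_rQ_ru_r$. For the estimator (1),

$$E_t=(X_t-F_t)+g\,u_t^\top Q_t^{-1}J_t+D_tQ_tu_t\,\tilde w_{t-1}^\top .$$

The first term is even in $u_t$ and the others are odd, so it is uncorrelated with them. For symmetric $M,M'$ we have $\mathbb E[(u^\top Mu)(u^\top M'u)]=\operatorname{tr}M\operatorname{tr}M'+2\operatorname{tr}(MM')$, which gives

$$\mathbb E\|X_t\|_t^2=k_{tt}^2+2\|F_t\|_t^2 .\tag{8}$$

The three terms of $E_t$ therefore have mean squared norms

$$k_{tt}^2+\|F_t\|_t^2,\qquad\sum_{r<t}\frac{p_t}{p_r}k_{tr}^2,\qquad\sum_{r<t}\frac{p_r}{p_t}k_{tt}^2 .$$

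The inner product of the last two is $\langle g\tilde w_{t-1}^\top,X_t\rangle_t$, with mean $\sum_{r<t}\langle F_{tr},F_{tt}\rangle_t$. Lemma 1 now gives $V(Q)+\Gamma$, and expanding the squares verifies (4).

In general $\Gamma=\sum_t(\|G_t\|_t^2-\|A_tG_{t-1}\|_t^2)$. For uncorrelated losses, $\Lambda_t=\mathbb E[\ell_t\ell_t^\top]+A_{t+1}^\top\Lambda_{t+1}A_{t+1}$, with the last term absent at $t=T$. Hence $\Gamma=\sum_t\mathbb E\|\ell_t^\top G_t\|^2=\mathbb E\|\nabla_\theta L\|^2$. ∎

CM's Appendix A uses $\mathbb E[uu^\top Muu^\top]=(\operatorname{tr}M)I+2M$. For nonsymmetric $M$, the last term should be $M+M^\top$. As a check, take $T=2$, $h_t=z_t=\theta_t\in\mathbb R$, $L_t=h_t$ and $Q_t=1$. The estimate $u_1^2+u_2^2+u_1u_2$ has variance $5$. Here $V=3$ and $\Gamma=2$, whereas $\|\nabla_\theta L\|^2=4$.

**Proof of Theorem 4(c).** Fix $r\le t$, and put $c=Q_r^\top D_r^\top\Phi_{tr}^\top\lambda_t$ and $M=J_r^\top Q_r^{-\top}$. Then

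$$\|X_{tr}\|_t=|c^\top u_r|\,\|Mu_r\|,\qquad k_{tr}=\|c\|\,\|M\|_F,\qquad\|F_{tr}\|_t^2=\|Mc\|^2\le k_{tr}^2/8 .$$

A standard Gaussian has first and third absolute moments $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$. Apply Cauchy–Schwarz and rotate $c$ onto a coordinate axis to get

$$\mu_{tr}^2\le\mathbb E|c^\top u_r|\cdot\mathbb E\big[|c^\top u_r|\,\|Mu_r\|^2\big]=\frac2\pi\big(k_{tr}^2+\|Mc\|^2\big)\le\frac9{4\pi}k_{tr}^2 .$$

By (8), subtracting (6) from $W(k)+\Gamma$ leaves

$$2\sum_{r<t}\big(k_{tr}k_{tt}-\mu_{tr}\mu_{tt}+2\langle F_{tr},F_{tt}\rangle_t\big)\ge2\Big(1-\frac9{4\pi}-\frac14\Big)\sum_{r<t}k_{tr}k_{tt}\ge0 .\qquad∎$$

## Appendix B. Joint Minimization

This appendix proves Theorem 5 by two standard devices, majorization and contraction in Hilbert's metric. Put $\Psi(S)_i=B_i(S)^{-1/2}$. Both $\Psi$ and $\mathcal W$ are invariant under scaling each $S_i$. Modulo these scalings, $\delta$ is a complete metric on tuples of PD matrices. Below, $k$ and $k'$ are the arrays belonging to $S$ and $S'$.

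**Claim 10.** $\mathcal W(\Psi(S))\le\sum_i(\operatorname{tr}B_i(S)^{1/2})^2\le\mathcal W(S)$. *The second inequality is an equality only if $S_i\propto\Psi(S)_i$ for all $i$.*

*Proof.* The arrays $k$ and $k'$ have the same zeros. When $k_{qr}k_{rq}>0$,

$$2k'_{qr}k'_{rq}\le\frac{k_{rq}}{k_{qr}}k_{qr}'^2+\frac{k_{qr}}{k_{rq}}k_{rq}'^2 .$$

Summing gives $\mathcal W(S')\le\sum_i\operatorname{tr}(B_i(S)S_i')\operatorname{tr}(S_i'^{-1})$, with equality at $S'=S$. By the product-of-traces theorem, the $i$th summand is minimized exactly when $S_i'\propto B_i(S)^{-1/2}$. Its value there is $(\operatorname{tr}B_i(S)^{1/2})^2$. ∎

**Claim 11.** *Let $\Delta=\delta(S,S')$. Then $\mathcal W(S')\le e^\Delta\mathcal W(S)$ and $\delta(\Psi(S),\Psi(S'))\le\frac34\Delta$. With a single group, the last bound is $\frac12\Delta$.*

*Proof.* Choose $b_i,c_i>0$ with $b_iS_i\preceq S_i'\preceq c_iS_i$ and $c_i/b_i\le e^\Delta$. For any nonzero positive semidefinite $M$,

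$$\frac{\operatorname{tr}(MS_i')}{\operatorname{tr}(MS_i)}\in[b_i,c_i],\qquad\frac{\operatorname{tr}(S_i'^{-1})}{\operatorname{tr}(S_i^{-1})}\in[c_i^{-1},b_i^{-1}] .$$

For nonzero entries it follows that $|\log(k'_{qr}/k_{qr})|\le\Delta/2$, which proves the first bound. Moreover, as $r$ ranges over one group and $q$ is arbitrary, these logarithms lie in an interval of length $\Delta/2$, because the second ratio is common to all of them.

The logarithmic changes of the nonzero coefficients $k_{rq}/k_{qr}$ in $B_i$ thus lie in an interval of length $\Delta+\Delta/2$. With a single group the length is $\Delta/2+\Delta/2$. If this interval is $[\beta,\beta']$, then

$$e^\beta B_i(S)\preceq B_i(S')\preceq e^{\beta'}B_i(S).$$

The matrix square root preserves the order $\preceq$ and inversion reverses it. Taking the power $-1/2$ therefore leaves a distance of at most $(\beta'-\beta)/2$. ∎

**Proof of Theorem 5.** By Claim 11 and Banach's theorem, $\Psi$ has a unique fixed point modulo scaling, and the iterates approach it at the stated rate. By scale invariance, exactly one representative $S^\star$ satisfies $\Psi(S^\star)=S^\star$.

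Along the iterates from any $S$, $\mathcal W$ is nonincreasing and tends to $\mathcal W(S^\star)$. Hence $S^\star$ is a global minimizer. Any minimizer gives equality in Claim 10, so it agrees with $S^\star$ up to scaling. The minimum value follows from Claim 10, and the bound on $\mathcal W(S^{(j)})$ follows from Claim 11. ∎

## Appendix C. Networks with Two Time Scales

**Claim 12.** *Let $K\ge2$, $0<\eta\le1$ and $p_0,\dots,p_K>0$, and put $P_t=p_0+\dots+p_t$. Then*

$$\sum_{t=1}^K\Big(\frac{P_{t-1}}{p_t}+\eta^2\frac{p_t}{p_0}\Big)\ge\frac{K^2}{\log(1+K^2/\eta^2)}-\frac K2 .$$

*Proof.* If $P_K/p_0>1+K^2/\eta^2$, the terms $\eta^2p_t/p_0$ sum to more than $K^2$, which suffices. Otherwise put $y_t=\log(P_t/P_{t-1})$. Then

$$\frac{P_{t-1}}{p_t}=\frac1{e^{y_t}-1}\ge\frac1{y_t}-\frac12,$$

and Cauchy–Schwarz gives $\sum_t1/y_t\ge K^2/\log(P_K/p_0)$. ∎

**Proof of Proposition 7(a).** Here $\lambda_t=(1,1)^\top$. For $t\ge2$, the only nonzero contributions are $F_{t1}=(0,2)^\top e_1^\top$ and $F_{tt}=(1,0)^\top e_t^\top$. In (5), the pair $(1,t)$ contributes $2\|e_1-e_t\|^2=4$, and all other terms vanish.

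For the estimator (1), we have $\Gamma>0$, $k_{t1}\ge2$ and $k_{tt}\ge1$. Hence

$$\operatorname{Var}\ge\sum_{t=2}^T\Big(\frac{p_1+\dots+p_{t-1}}{p_t}+\frac{4p_t}{p_1}\Big).\tag{9}$$

Claim 12, with $K=T-1$ and $\eta=1$, gives the stated bound.

Next consider sign noise with adaptive rescaling. Multiplying $\tilde h_t$ and dividing $\tilde w_t$ by the same scalar leaves their product unchanged. So any such rule has the form (1), with signs $u_t$ and scalars $Q_t$ determined by the past. Put $p_t=Q_t^{-2}$. For $t\ge2$,

$$\lambda_t^\top E_t=u_t\big(2u_1Q_1Q_t^{-1}e_t^\top+Q_t\tilde w_{t-1}^\top\big).$$

The vector $\tilde w_{t-1}$ is orthogonal to $e_t$ and has squared norm $p_1+\dots+p_{t-1}$. Thus $\sum_t\|E_t\|_t^2$ equals the right side of (9) on every sample path. Claim 12 and Lemma 1 apply again.

Since $z_t$ is a scalar, KF-RTRL is a rule of this kind. For OK, the two matrices being merged have orthogonal left factors, orthogonal right factors and distinct norms: the old one has norm at least $2$ and the new one has norm $1$. They therefore form the singular value decomposition of their sum. The rank-one construction of Benzing et al. (2019) then reduces to a random sign with balanced norms, which is also a rule of this kind. ∎

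**Proof of Proposition 7(b).** Here $\lambda_t=(1,\ 1-(1-1/K)^{T-t+1})^\top$ and $F_t=(1,1/K)^\top a_t^\top$. For $r<t$, $F_{tr}=(0,\ (1-1/K)^{t-r}/K)^\top a_r^\top$. Hence

$$\|\Lambda_t\|_{\rm op}\le2,\qquad\|F_t\|_F\le\tfrac{\sqrt5}{2},\qquad\sum_{r<t}\|F_{tr}\|_F\le1 .$$

Proposition 6(b) gives $\operatorname{Var}\le4\sqrt5\,T\le9T$. The same bounds give $|\Gamma|=O(T)$.

For the estimator (1), $k_{tt}\ge1$. Also $k_{tr}\ge1/(8K)$ whenever $1\le t-r\le K$ and $t\le T-K+1$. Consider the windows $\{1+jK,\dots,1+(j+1)K\}$ for $0\le j\le\lfloor T/K\rfloor-2$. No pair of distinct times lies in two of them. Applying Claim 12 to each window with $\eta=1/(8K)$ yields

$$V(Q)\ge\big(\lfloor T/K\rfloor-1\big)\Big(\frac{K^2}{\log(1+64K^4)}-\frac K2\Big)=\Omega\Big(\frac{TK}{\log K}\Big).\qquad∎$$

## Appendix D. Lower Bounds

This appendix proves Theorem 8. Put $\psi(M)=\|M\|_*^2-\|M\|_F^2$ and $O_t=\Lambda_t^{1/2}A_t\tilde G_{t-1}$. The matrix $O_t$ has rank at most one and mean $\bar O_t=\sum_{r<t}Y_{tr}$. We start from the rank-one case of the one-step bound of Benzing et al. (2019).

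**Claim 13.** $\mathbb E\|E_t\|_t^2\ge\mathbb E\,\psi(O_t+Y_{tt})$.

*Proof.* The matrix $\Lambda_t^{1/2}\tilde G_t$ has conditional mean $O_t+Y_{tt}$. Its Frobenius and nuclear norms agree, since its rank is at most one. By Jensen's inequality, its conditional second moment is at least $\|O_t+Y_{tt}\|_*^2$. Subtract the squared Frobenius norm of the mean. ∎

**Proof of Theorem 8(a).** Let $\mathcal C(M)$ be the matrix of $2\times2$ minors of $M$. Its singular values are the products $\sigma_i(M)\sigma_j(M)$ for $i<j$, so $\psi(M)=2\|\mathcal C(M)\|_*$.

Since $\mathcal C$ is quadratic, $\mathcal C(O+Y)-\mathcal C(O)$ is affine in $O$. Since $O_t$ has rank at most one, $\mathcal C(O_t)=0$. Therefore

$$\mathbb E\,\mathcal C(O_t+Y_{tt})=\mathcal C(\bar O_t+Y_{tt})-\mathcal C(\bar O_t).$$

Jensen's inequality and the triangle inequality give

$$\mathbb E\,\psi(O_t+Y_{tt})\ge\psi(\bar O_t+Y_{tt})-\psi(\bar O_t).$$

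By additivity and $\|\bar O_t\|_*\le\sum_{r<t}n_{tr}$, the right side is at least

$$n_{tt}^2+2n_{tt}\sum_{r<t}n_{tr}-\|F_{tt}\|_t^2-2\sum_{r<t}\langle F_{tr},F_{tt}\rangle_t .$$

Sum over $t$ and use Claim 13 and Lemma 1. ∎

**Proof of Theorem 8(b).** Mirsky's (1960) inequality states that $\|M-M'\|_*\ge\sum_i|\sigma_i(M)-\sigma_i(M')|$, with singular values in decreasing order. For $O$ of rank at most one, it gives

$$\|O+Y\|_*\ge\|O\|_*+\|Y\|_*-2\|Y\|_{\rm op}.\tag{10}$$

Fix $t$. Put $Z_0=0$ and $Z_r=\Lambda_t^{1/2}\Phi_{tr}\tilde G_r$ for $1\le r<t$. These matrices have rank at most one, $Z_{t-1}=O_t$, and $\mathbb E[Z_r\mid\mathcal F_{r-1}]=Z_{r-1}+Y_{tr}$. By Jensen's inequality and (10),

$$\mathbb E\|Z_r\|_*\ge\mathbb E\|Z_{r-1}\|_*+n_{tr}-2s_{tr}.$$

Writing $o=\|O_t\|_*$, we obtain $\mathbb E\,o\ge(1-2/d)\sum_{r<t}n_{tr}$.

Next, $\|O_t+Y_{tt}\|_F^2\le o^2+2os_{tt}+n_{tt}s_{tt}$. Since $n_{tt}\ge2s_{tt}$, we may square (10) and subtract to get

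$$\psi(O_t+Y_{tt})\ge2o(n_{tt}-3s_{tt})+n_{tt}^2-5n_{tt}s_{tt}\ge2\Big(1-\frac3d\Big)o\,n_{tt}+\Big(1-\frac5d\Big)n_{tt}^2 .$$

Take expectations, use $(1-3/d)(1-2/d)\ge1-5/d$, and sum over $t$. ∎

## Appendix E. Choosing the Candidates

**Proof of Theorem 9(a).** Fix $r$, and let $(v_j)$ be a common orthonormal eigenbasis of the matrices $Y_{tr}^\top Y_{tr}$. Let $X_r=F_rv_jv_j^\top/\pi_j$ with probability $\pi_j\propto\|Y_{rr}v_j\|+\varepsilon$. Then $\mathbb EX_r=F_r$, and for every $t\ge r$,

$$\mu_{tr}=\sum_j\|Y_{tr}v_j\|=n_{tr}.$$

Also $\mathbb E\|X_r\|_r^2=\sum_j\|Y_{rr}v_j\|^2/\pi_j\to n_{rr}^2$ as $\varepsilon\to0$. Now apply (6).

If $z_r$ is a scalar, each $Y_{tr}^\top Y_{tr}$ is a multiple of $J_r^\top J_r$. With only a terminal loss, each equals $F_{Tr}^\top\Lambda_TF_{Tr}$. In both cases the matrices commute. ∎

**Proof of Theorem 9(b).** The first inequality follows from Theorem 4(b) and $\Gamma\ge0$.

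For the second, note that $n_{tr}=\operatorname{tr}M_{tr}^{1/2}$. Uncorrelated losses give $\Lambda_t\succeq A_{t+1}^\top\Lambda_{t+1}A_{t+1}$. Hence $M_{t+1,r}\preceq M_{tr}$, and $n_{tr}$ is nonincreasing in $t$.

Fix $r$ and put $m=\lceil\log_2T\rceil$. Times with $n_{tr}=0$ have $k_{tr}=0$ for any $S_r$, so we may assume $n_{rr}>0$. Divide the remaining times $t\ge r$ into the classes

$$I_j=\{t:2^{-j-1}<n_{tr}/n_{rr}\le2^{-j}\}\quad(0\le j<m),\qquad I_m=\{t:0<n_{tr}/n_{rr}\le2^{-m}\}.$$

Let $t_j$ be the first element of each nonempty class, so that $t_0=r$. Put $c_0=1$ and $c_j=1/m$ for $j\ge1$. Summing over nonempty classes, define

$$S_r^{-1}=\varepsilon I+\sum_jc_j\,\frac{M_{t_jr}^{1/2}}{n_{t_jr}} .$$

Then $\operatorname{tr}S_r^{-1}\le2+O(\varepsilon)$. For $t\in I_j$,

$$\operatorname{tr}(M_{tr}S_r)\le\operatorname{tr}\Big(M_{t_jr}\big(\varepsilon I+c_jM_{t_jr}^{1/2}/n_{t_jr}\big)^{-1}\Big)\le\frac{n_{t_jr}^2}{c_j},$$

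and $n_{t_jr}\le2n_{tr}+n_{rr}/T$. Up to factors $1+O(\varepsilon)$, we thus have

$$k_{rr}\le\sqrt2\,n_{rr},\qquad k_{tr}\le\sqrt{2m}\,\big(2n_{tr}+n_{rr}/T\big).$$

Finally, $2\sum_{r<t}n_{rr}n_{tt}\le T\sum_tn_{tt}^2$. Letting $\varepsilon\to0$ gives

$$\inf_S\mathcal W(S)\le(2+2\sqrt m)\sum_tn_{tt}^2+8\sqrt m\sum_{r<t}n_{tr}n_{tt}\le4\sqrt m\;W(n).\qquad∎$$
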